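# A Short Proof of Asymptotic Normality for Distributional Synthetic Control with Text Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional synthetic control measures effects on text by comparing a treated corpus with a fitted mixture of untreated corpora. Venugopal (2026) shows that a thresholded and refitted version of this estimator is consistent and asymptotically normal for bounded summaries of text, whether fixed in advance or learned on a separate fold. Those theorems assume a fixed panel, independent documents, a bounded kernel, affinely independent donors, correct specification, and rate conditions on the cell sizes and threshold. Normality for learned summaries also requires a nondegenerate variance. In this paper, I give a short proof of the theorems under the same assumptions. Once the active donors are recovered, an exact identity shows that the estimated weights multiply only sampling noise, so no limit distribution for the weights is needed. The identity yields one finite-sample inequality, from which each theorem follows by substitution.

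## 1 Introduction

Standard errors for a synthetic control must account for the estimation of its weights. Venugopal (2026), henceforth V, provides such a theory for panels in which each cell is a collection of documents. The main results are consistency and asymptotic normality of the estimated effect on a pre-specified summary of the text (V, Theorem 2) and, conditionally, on a learned summary (V, Theorems 3 and 4).

The original proof passes through the distribution of the weights. It establishes uniform convergence of the objective, a central limit theorem (CLT) for the score, and convergence of the empirical Hessian. These give a CLT for an oracle estimator, which is transferred to the feasible weights (V, Theorem 1) and combined with a CLT for the post-treatment means. For learned summaries, both limits are established again conditionally, each with a subsequence argument. I know of no other proof of these theorems.[1]

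In this paper, I bypass that chain. Write the effect and its estimate as $a^\top y$ and $\hat a^\top\hat y$, where $a$ contains the signed weights and $y$ the post-treatment means. Let $G$ be the Gram matrix of the units' pre-treatment kernel means. With high probability,

$$\hat a^\top\hat y-a^\top y=\hat a^\top\big\{(\hat y-y)-(\widehat G-G)\beta\big\}\tag{1}$$

holds exactly, for a nonrandom vector $\beta$. The term in braces is sampling noise. Replacing $\hat a$ by $a$ therefore costs only a second-order error, and the leading term is a single sum of independent bounded scalars.

This argument needs no argmin consistency theorem, oracle estimator, inverse of a random matrix, or joint limit. The only limit theorem it quotes is Lévy's continuity theorem. Its error bound is uniform over summaries with a common bound, so a learned summary can be substituted directly. The CLT for the weights, the main input to the original proof, becomes a special case.

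The ingredients have precedents. Identity (1) is a form of Neyman orthogonalization, which Fry (2025) uses to build a modified synthetic control estimator. Here the correction term vanishes by the first-order condition, so the estimator is unchanged.[2] Support recovery rests on the classical stability of quadratic programs (Daniel, 1973), and I use the same optimality inequalities and thresholding step as V's Proposition 6. My expansion of $\widehat G-G$ is V's score expansion in other coordinates. Applying a uniform normal approximation after sample splitting follows Rinaldo et al. (2016).

Section 2 describes the setting. Section 3 states the finite-sample inequality and treats pre-specified summaries, and Section 4 treats learned ones. Section 5 covers misspecification, and Section 6 concludes. The appendices contain the proofs.

[1] For a related estimator without nonnegativity constraints, Wied (2026) also proceeds through CLTs for the Gram matrix and the weights. Hoshino and Nakakita (2026) handle simplex constraints in synthetic difference-in-differences by directional differentiability.

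[2] That augmentation leaves least-squares estimators unchanged is well known; see Robins et al. (2007) and Bruns-Smith et al. (2023). Shen et al. (2023) give related equivalences for panel regressions.

## 2 Setting & Identification

The model and assumptions are those of V, whose labels we keep. We write $Ff=\int f\,dF$. Norms are Euclidean for vectors and operator norms for matrices.

### 2.1 Setting

There are $N\ge2$ units and $T\ge2$ periods, both fixed. Cell $(i,t)$ contains $K_{it}\ge1$ documents, with population distribution $F_{it}$ and empirical distribution $\widehat F_{it}$. Only cell $(N,T)$ is treated, and $P_0$ is the distribution it would have had without treatment. Units $i<N$ are donors. The effect on a measurable real-valued summary $g$ is $\tau_g=F_{NT}\,g-P_0\,g$.

**Assumption DS** (Document sampling). *All documents are independent, and those in cell $(i,t)$ have law $F_{it}$.*

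Documents are compared through a measurable embedding $\mathcal E$ and a kernel $k$.

**Assumption k-Reg** (Kernel regularity). *$k$ is a fixed, measurable, positive definite kernel, bounded by $\bar k$ on the diagonal, whose reproducing kernel Hilbert space is separable.*

V also takes $k$ to be characteristic, which we will not need. Put $\phi(x)=k(\mathcal E(x),\cdot)$, so that $\|\phi(x)\|^2\le\bar k$. The kernel means are $\mu_{it}=F_{it}\phi$ and $\hat\mu_{it}=\widehat F_{it}\phi$. Their $N\times N$ Gram matrices are

$$G_{ij}=\sum_{t<T}\langle\mu_{it},\mu_{jt}\rangle,\qquad \widehat G_{ij}=\sum_{t<T}\langle\hat\mu_{it},\hat\mu_{jt}\rangle .$$

To each $w$ in the simplex $\mathcal W\subset\mathbb R^{N-1}$ we attach the *signed weights* $b=(-w,1)\in\mathbb R^N$. The squared maximum mean discrepancy objective is then

$$L(w)=\sum_{t<T}\Big\|\mu_{Nt}-\sum_{i<N}w_i\mu_{it}\Big\|^2=b^\top Gb,$$

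and its sample version is $\widehat L(w)=b^\top\widehat Gb$.

### 2.2 Identification

**Assumption IDT** (Affinely independent donors). *The only $h\in\mathbb R^{N-1}$ with $\sum_ih_i=0$ and $\sum_ih_i\mu_{it}=0$ for all $t<T$ is $h=0$.*

By compactness of the unit sphere, IDT provides a constant $c>0$ such that

$$h^\top Gh\ge c\|h\|^2\quad\text{for all }h\in\mathbb R^N\text{ with }h_N=0,\ \textstyle\sum_ih_i=0.\tag{2}$$

Thus $L$ is strictly convex on $\mathcal W$ and has a unique minimizer $w^0$. Let $a=(-w^0,1)$, let $\mathcal S_0$ be the support of $w^0$, and let $\underline w=\min_{i\in\mathcal S_0}w_i^0$.

**Assumption CS** (Correct specification). *Some $w^*\in\mathcal W$ satisfies $F_{Nt}=\sum_{i<N}w_i^*F_{it}$ for all $t<T$ and $P_0=\sum_{i<N}w_i^*F_{iT}$.*

Under CS we have $L(w^*)=0$, so $w^*=w^0$ and

$$\tau_g=\sum_{i\le N}a_iF_{iT}\,g.\tag{3}$$

## 3 Estimation & Inference

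### 3.1 Estimator & Asymptotic Regime

Let $\tilde w$ minimize $\widehat L$ on $\mathcal W$. For a nonrandom threshold $\lambda>0$, let $\widehat{\mathcal S}=\{i:\tilde w_i>\lambda\}$, keeping one largest coordinate if this set is empty. The two-stage estimator $\hat w$ minimizes $\widehat L$ over the weights in $\mathcal W$ supported in $\widehat{\mathcal S}$. Ties are broken measurably. With $\hat a=(-\hat w,1)$, the estimated effect is

$$\hat\tau_g=\sum_{i\le N}\hat a_i\widehat F_{iT}\,g .$$

Let $K=\min_{i,t}K_{it}$ and $m=\min_{i,\,t<T}K_{it}$, so that $K\le m$. The limit theorems use the following rate conditions, the first of which appears without a label in V's Proposition 6.

**Assumption TR** (Threshold rate). *$\lambda\to0$ and $\lambda\sqrt m\to\infty$.*

**Assumption BSG** (Balanced sample growth). *For all $i$ and $t<T$, $K_{it}/m\to\kappa^{\rm pre}_{it}\in[1,\infty)$ as $m\to\infty$, and $K_{iT}/K\to\kappa_i^{\rm post}\in[1,\infty)$ as $K\to\infty$.*

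**Assumption RPG** (Relative pre-treatment growth). *$K/m\to\rho\in[0,1]$.*

We next recall V's limiting variances. Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^N$, fix $i_0\in\mathcal S_0$, and let $A$ have columns $\mathbf e_i-\mathbf e_{i_0}$ for $i\in\mathcal S_0\setminus\{i_0\}$. Its column space $U$ consists of the vectors that are supported in $\mathcal S_0$ and sum to zero. If $|\mathcal S_0|=1$, then $U=\{0\}$ and products containing $A$ are read as zero. For $t<T$, define the residual $r_t=\sum_ja_j\mu_{jt}$ and the bounded function

$$q_{it}(x)=a_i\sum_{j\le N}\langle\phi(x),\mu_{jt}\rangle\,\mathbf e_j+\langle\phi(x),r_t\rangle\,\mathbf e_i .$$

In the coordinates $b=a-A\theta$, the score at $w^0$ is $-2A^\top\widehat Ga$. Its influence function is the centered version of $-2A^\top q_{it}$; see (8) below. The Hessian and limiting score covariance are therefore

$$H=2A^\top GA,\qquad\Omega=\sum_{i,\,t<T}\frac{\operatorname{Var}_{F_{it}}(2A^\top q_{it})}{\kappa^{\rm pre}_{it}},$$

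and $H$ is invertible by (2). Let $\Sigma_w$ be $AH^{-1}\Omega H^{-1}A^\top$ with its last row and column, which are zero, deleted. This is V's matrix $\Sigma_{w,\mathcal S_0}$. Finally, with $\sigma_i^2(g)=\operatorname{Var}_{F_{iT}}(g)$ and $\mu(g)=(F_{iT}\,g)_{i<N}$, put

$$V(g;\kappa,\rho)=\frac{\sigma_N^2(g)}{\kappa_N}+\sum_{i<N}(w_i^0)^2\frac{\sigma_i^2(g)}{\kappa_i}+\rho\,\mu(g)^\top\Sigma_w\,\mu(g).$$

### 3.2 A Finite-Sample Approximation

We allow each unit its own summary $g_i$, since this will also cover the weights. Define

$$y_i=F_{iT}\,g_i,\qquad\hat y_i=\widehat F_{iT}\,g_i,\qquad D=\hat a^\top\hat y-a^\top y,\qquad\beta=2AH^{-1}A^\top y .$$

The choice of $\beta$ drives the proof. It makes the adjusted outcome $y-G\beta$ equal across active donors, so errors in dividing weight among them have no effect on it. The first-order conditions ensure that adjusting by $G\beta$ leaves the estimand unchanged, and adjusting by $\widehat G\beta$ leaves the estimator unchanged. Together these facts give (1), whose leading term has variance

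$$v=\sum_i\frac{a_i^2\operatorname{Var}_{F_{iT}}(g_i)}{K_{iT}}+\sum_{i,\,t<T}\frac{\operatorname{Var}_{F_{it}}(\beta^\top q_{it})}{K_{it}}.\tag{4}$$

**Proposition 1** (Uniform normal approximation). *Suppose DS, k-Reg and IDT hold, and let $\bar g<\infty$. There is a constant $C$, depending only on $N,T,\bar k,\bar g,c,\underline w$, with the following property. For all cell sizes, all $\lambda>0$, all measurable $g_i$ with $|g_i|\le\bar g$, and all $s\in\mathbb R$, we have $v\le C/K$ and*

$$\Big|\mathbb E\,e^{\mathrm isD}-e^{-s^2v/2}\Big|\le C\left\{\frac{|s|(1+s^2v)}{K}+\lambda+\frac1{m\lambda^2}\right\}.\tag{5}$$

### 3.3 Consistency & Inference for Pre-Specified Summaries

Taking $g_i=g$ and rescaling $s$ gives V's Theorem 2.

**Theorem 1** (Fixed summaries). *Suppose DS, k-Reg, IDT, CS and TR hold, and let $g$ be bounded and measurable. Then $\hat\tau_g\xrightarrow{p}\tau_g$ as $K\to\infty$. If BSG and RPG also hold, then*

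$$\sqrt K(\hat\tau_g-\tau_g)\xrightarrow{d}\mathcal N(0,V_g),\qquad V_g=V(g;\kappa^{\rm post},\rho).$$

Zero weights, a single active donor, $\rho=0$ and $V_g=0$ are all allowed. Taking each $g_i$ constant instead gives V's Theorem 1, which does not assume CS.

**Corollary 1** (Two-stage weights). *Suppose DS, k-Reg, IDT and TR hold. Then $\hat w\xrightarrow{p}w^0$ as $m\to\infty$. If BSG also holds, then $\sqrt m(\hat w-w^0)\xrightarrow{d}\mathcal N(0,\Sigma_w)$.*

## 4 Learned Summaries & Sample Splitting

Now split each cell into nonempty discovery and evaluation folds. A superscript "eval" marks a quantity computed from the evaluation fold alone. In particular, $\hat\tau^{\rm eval}_g$ uses that fold for both its weights and its means. Put $n=\min_iK^{\rm eval}_{iT}$.

**Assumption SS** (Sample splitting). *The split is independent of the documents, and $K^{\rm eval}_{it}/K_{it}\to\pi\in(0,1)$ in every cell.*

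**Assumption SG** (Summary generation). *The summary $\hat g$ is constructed measurably from the discovery documents and an auxiliary random input, which is independent of the documents and the split. It satisfies $|\hat g|\le\bar g$ for a constant $\bar g$.*

**Assumption PEFG** (Evaluation-fold growth). *As $n\to\infty$, $K^{\rm eval}_{iT}/n\to\kappa_i^{\rm eval}\in(0,\infty)$ for all $i$, and $n/m^{\rm eval}\to\rho^{\rm eval}\in[0,\infty)$.*

The fold sizes and $\lambda^{\rm eval}$ may be random through the split, in which case limits involving them hold in probability. Let $\mathcal J$ be the sigma-field generated by the split, the discovery documents and the auxiliary input. As in V, a statistic $Y$ converges in distribution to a law $P$ *conditionally on $\mathcal J$* if $\mathbb E[f(Y)\mid\mathcal J]\xrightarrow{p}Pf$ for every bounded continuous $f$.

The constant in (5) depends on the summary only through $\bar g$. Substituting $\hat g$ therefore gives V's Theorems 3 and 4.

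**Theorem 2** (Learned summaries). *Suppose DS, k-Reg, IDT, CS, SS and SG hold, and that TR holds for the evaluation fold.*

*(i) As $K\to\infty$, $\Pr(|\hat\tau^{\rm eval}_{\hat g}-\tau_{\hat g}|>\epsilon\mid\mathcal J)\xrightarrow{p}0$ for every $\epsilon>0$.*

*(ii) Suppose also that BSG and PEFG hold, and that $V_{\hat g}=V(\hat g;\kappa^{\rm eval},\rho^{\rm eval})$ satisfies $V_{\hat g}^{-1}=O_p(1)$. Then, conditionally on $\mathcal J$, as $n\to\infty$,*

$$\frac{\sqrt n\,(\hat\tau^{\rm eval}_{\hat g}-\tau_{\hat g})}{\sqrt{V_{\hat g}}}\xrightarrow{d}\mathcal N(0,1).$$

## 5 Inference Under Misspecification

Proposition 1 allows nonzero residuals $r_t$, and the proofs use CS only through (3). Without CS, Theorems 1 and 2 therefore hold with $\tau_g$ replaced by the pseudo-effect $\tilde\tau_g=\sum_ia_iF_{iT}\,g$, and likewise for $\hat g$. This recovers the extension of the limit theorems described in V's Section 5.

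## 6 Conclusion

All four theorems of Venugopal (2026) follow, under their original assumptions, from one identity and the inequality it implies. As in the original, the limits are pointwise in the population, since the constant in (5) depends on the separation of the donors and on the smallest positive weight. I have not revisited V's separate results on variance estimation and misspecification bias.

## A Proofs for Section 3

The constant $C$ may change from line to line but depends only on $N,T,\bar k,\bar g,c,\underline w$. We use Lévy's continuity theorem in this form: if the characteristic functions of laws $Q_j$ on $\mathbb R^d$ converge pointwise to that of a law $P$, then $Q_jf\to Pf$ for every bounded continuous $f$.

### A.1 Useful Lemmas

Both lemmas are deterministic and assume only k-Reg and IDT. Put $\eta=2\|\widehat G-G\|/c$, and let $B$ be the event $\{\eta<\lambda\le\underline w/2\}$.

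**Lemma 1** (Support recovery). *On $B$, the support of $\hat w$ is $\mathcal S_0$ and $\|\hat a-a\|\le\eta$.*

*Proof.* Let $b$ be the signed weights of a minimizer of $\widehat L$ on any face of $\mathcal W$ containing $w^0$, and put $h=b-a$. Moving from $a$ toward $b$ cannot lower $L$, and moving from $b$ toward $a$ cannot lower $\widehat L$. Hence $h^\top Ga\ge0\ge h^\top\widehat Gb$. By (2) and $\|b\|\le2$,

$$c\|h\|^2\le h^\top Gb-h^\top Ga\le h^\top(G-\widehat G)b\le c\eta\|h\|,$$

so $\|h\|\le\eta$.

Apply this to $\mathcal W$ itself. On $B$ it gives $\tilde w_i\le\eta<\lambda$ for $i\notin\mathcal S_0$ and $\tilde w_i\ge\underline w-\eta>\lambda$ for $i\in\mathcal S_0$. Thus $\widehat{\mathcal S}=\mathcal S_0$, and the second-stage face contains $w^0$. The same bound then gives $\|\hat a-a\|\le\eta$, and so $\hat w_i\ge\underline w-\eta>0$ on $\mathcal S_0$. □

**Lemma 2** (Exact identity). *On $B$, $D=\hat a^\top\zeta$, where $\zeta=(\hat y-y)-(\widehat G-G)\beta$.*

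*Proof.* Both $w^0$ and $\hat w$ are positive on $\mathcal S_0$, and $\beta\in U$. Small moves of $a$ and $\hat a$ in the directions $\pm\beta$ are therefore feasible, so optimality gives

$$a^\top G\beta=0=\hat a^\top\widehat G\beta .$$

By the definition of $\beta$, we have $A^\top(y-G\beta)=0$. Thus $y-G\beta$ is orthogonal to $U$, which contains $\hat a-a$. It follows that

$$\hat a^\top\hat y=\hat a^\top(\hat y-\widehat G\beta),\qquad a^\top y=a^\top(y-G\beta)=\hat a^\top(y-G\beta).$$

Subtracting proves the claim. □

### A.2 Proof of Proposition 1

*Size of the noise.* Let $u_{it}=\hat\mu_{it}-\mu_{it}$ for $t<T$. This is an average of independent centered terms, so $\mathbb E\|u_{it}\|^2\le\bar k/m$. Also $\|u_{it}\|\le2\sqrt{\bar k}$. The expansion

$$(\widehat G-G)_{ji}=\sum_{t<T}\big\{\langle u_{it},\mu_{jt}\rangle+\langle u_{jt},\mu_{it}\rangle+\langle u_{it},u_{jt}\rangle\big\}\tag{6}$$

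then gives $\mathbb E\|\widehat G-G\|^2\le C/m$. Similarly, $\mathbb E\|\hat y-y\|^2\le C/K$. Since $c\|\beta\|^2\le\beta^\top G\beta=\beta^\top y$, we have $\|\beta\|\le C$. Therefore

$$\mathbb E\eta^2\le\frac Cm,\qquad\mathbb E\|\zeta\|^2\le\frac CK,\qquad\Pr(B^c)\le\frac{2\lambda}{\underline w}+\frac{C}{m\lambda^2}.\tag{7}$$

The last bound is trivial if $\lambda>\underline w/2$ and is Markov's inequality otherwise.

*The linear term.* Multiplying (6) by $a_i$ and summing over $i$ gives

$$(\widehat G-G)a=\sum_{i,\,t<T}(\widehat F_{it}-F_{it})q_{it}+R,\qquad R_j=\sum_{i,\,t<T}a_i\langle u_{it},u_{jt}\rangle,\tag{8}$$

where $\mathbb E\|R\|\le C/m$ by Cauchy–Schwarz. Hence $a^\top\zeta=Z-\beta^\top R$, with

$$Z=\sum_ia_i(\widehat F_{iT}-F_{iT})g_i-\sum_{i,\,t<T}(\widehat F_{it}-F_{it})\beta^\top q_{it}.$$

On $B$, Lemmas 1 and 2 give

$$|D-Z|=|(\hat a-a)^\top\zeta-\beta^\top R|\le\eta\|\zeta\|+C\|R\|.$$

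The right side has mean at most $C/K$, by (7), Cauchy–Schwarz and $m\ge K$. Consequently

$$|\mathbb Ee^{\mathrm isD}-\mathbb Ee^{\mathrm isZ}|\le C|s|/K+2\Pr(B^c).\tag{9}$$

*Normal approximation.* We finish with Lyapunov's classical estimate. The variable $Z$ is a sum of independent centered terms $\xi_\ell$, one per document, with $|\xi_\ell|\le M=C/K$. Their variances $v_\ell$ sum to $v$, and $v\le C/K$ by (4).

Each $\xi_\ell$ has the same first two moments as $\mathcal N(0,v_\ell)$. Their third absolute moments are at most $Mv_\ell$ and $2v_\ell^{3/2}\le2Mv_\ell$, respectively. Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$, their characteristic functions differ by at most $|s|^3Mv_\ell/2$. Two products of numbers in the unit disc differ by at most the sum of the termwise differences, so

$$|\mathbb Ee^{\mathrm isZ}-e^{-s^2v/2}|\le|s|^3Mv/2 .$$

Adding (9) and using (7) gives (5). □

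### A.3 Proof of Theorem 1

We first compare $v$ with its limit. Since $\beta^\top q_{it}=y^\top AH^{-1}(2A^\top q_{it})$,

$$\sum_{i,\,t<T}\frac{\operatorname{Var}_{F_{it}}(\beta^\top q_{it})}{\kappa_{it}^{\rm pre}}=y^\top AH^{-1}\Omega H^{-1}A^\top y.\tag{10}$$

Take $g_i=g$ for all $i$, so that the right side is $\mu(g)^\top\Sigma_w\mu(g)$. The variances in (4) are at most $C$. Comparing term by term, for any scale $\nu>0$,

$$|\nu v-V(g;\kappa,\rho)|\le C\sum_i\Big|\frac\nu{K_{iT}}-\frac1{\kappa_i}\Big|+C\sum_{i,\,t<T}\Big|\frac\nu{K_{it}}-\frac\rho{\kappa^{\rm pre}_{it}}\Big|.\tag{11}$$

By (3), $D=\hat\tau_g-\tau_g$. For fixed $s$, (5), TR and $v\to0$ give $\mathbb Ee^{\mathrm isD}\to1$, so $D\xrightarrow{p}0$ by Lévy's theorem.

Under BSG and RPG, (11) with $\nu=K$ gives $Kv\to V_g$. Replace $s$ by $s\sqrt K$ in (5). The right side still tends to zero, so $\mathbb Ee^{\mathrm is\sqrt KD}\to e^{-s^2V_g/2}$, and Lévy's theorem applies again. □

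### A.4 Proof of Corollary 1

The weights do not use period $T$, so we may set every $K_{iT}=m$, making $K=m$. Fix $z\in\mathbb R^{N-1}$, and take $g_i\equiv-z_i$ for $i<N$ and $g_N\equiv0$. Then $D=z^\top(\hat w-w^0)$. At $s=1$, (5) gives $\mathbb Ee^{\mathrm iD}\to1$.

Under BSG, (4) and (10) give $mv\to z^\top\Sigma_wz$. At $s=\sqrt m$, (5) then gives $\mathbb Ee^{\mathrm i\sqrt mD}\to e^{-z^\top\Sigma_wz/2}$. Since $z$ is arbitrary, Lévy's theorem yields both claims. □

## B Proofs for Section 4

### B.1 Proof of Theorem 2

In this proof, $K,m,\lambda,D,v$ refer to the evaluation fold, with $g_i=\hat g$ for all $i$. By (3), $D=\hat\tau_{\hat g}^{\rm eval}-\tau_{\hat g}$. Given $\mathcal J$, the summary, fold sizes and threshold are fixed, and the evaluation documents satisfy DS. Hence (5) and (11) hold conditionally, with the same nonrandom $C$.

To show that a statistic $Y$ converges conditionally to a law $P$ with characteristic function $\chi$, it suffices to find $\delta\xrightarrow{p}0$ such that

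$$\big|\mathbb E[e^{\mathrm isY}\mid\mathcal J]-\chi(s)\big|\le\delta\,(1+|s|^3)\quad\text{for all }s.\tag{12}$$

Indeed, fix a bounded continuous $f$. The supremum of $|Qf-Pf|$ over laws $Q$ whose characteristic functions obey this bound tends to zero with $\delta$, since otherwise a sequence of such laws would contradict Lévy's theorem.

(i) By SS, $K\to\infty$ in probability. Then (5), TR and $|e^{-s^2v/2}-1|\le Cs^2/K$ give (12) with $Y=D$ and $\chi\equiv1$. The claim follows on taking $f(x)=\min(|x|/\epsilon,1)$.

(ii) By PEFG, $n/K=\max(1,n/m)=O_p(1)$, so all cell sizes diverge. By SS, every cell retains the same limiting fraction $\pi$, so BSG gives $K^{\rm eval}_{it}/m\xrightarrow{p}\kappa_{it}^{\rm pre}$ for $t<T$. Then PEFG and (11) with $\nu=n$ give $nv-V_{\hat g}\xrightarrow{p}0$.

Put $\gamma=\sqrt{n/V_{\hat g}}$, which is $\mathcal J$-measurable and finite with probability tending to one. Since $V_{\hat g}^{-1}=O_p(1)$, we have $\gamma^2v\xrightarrow{p}1$ and $\gamma/K\xrightarrow{p}0$. Replacing $s$ by $\gamma s$ in (5) gives

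$$\big|\mathbb E[e^{\mathrm is\gamma D}\mid\mathcal J]-e^{-s^2/2}\big|\le C\Big\{\frac\gamma K|s|(1+s^2\gamma^2v)+\lambda+\frac1{m\lambda^2}\Big\}+\frac{s^2}2|\gamma^2v-1| .$$

By TR, this is a bound of the form (12) with $Y=\gamma D$ and $P=\mathcal N(0,1)$. □
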